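# Branch-and-Bound Trees for the 2-class Single-group Classification Problem on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-class single-group classification problem asks for a largest linearly separable subset of $m$ labelled points in $\mathbb R^d$. We study the smallest branch-and-bound tree, with branching on single variables, when $d\ge2$ is fixed and the points are random. The classes may be any finite mixtures of nondegenerate Gaussians for which some hyperplane beats the constant classifiers. With high probability, the smallest tree for the big-$M$ formulation with $M\ge\sqrt m$ has $m^{\Theta(\log\log m)}$ leaves. For the formulation by $S,T$-inequalities we prove a dichotomy. If the two weighted class densities agree on every optimal hyperplane, then a polynomial-size tree exists. Otherwise the smallest tree again has $m^{\Theta(\log\log m)}$ leaves, even if all valid inequalities of bounded support are added at every node.

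*Keywords:* classification, integer programming, branch and cut, average-case analysis

## 1 Introduction

A basic task in supervised learning is to find a hyperplane that misclassifies as few training samples as possible. Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ be points whose index set $[m]$ is partitioned into a blue class $B$ and a red class $R$. A subset of the points is *separable* if its blue part and its red part have disjoint convex hulls. The *2-class single-group classification* problem asks for a largest separable subset, and the remaining points are called *outliers*.

For fixed $d$ the problem can be solved in polynomial time by enumeration [12]. Exact computations, however, often rely on integer programming. Big-$M$ formulations are studied in [3,10], and formulations that forbid infeasible subsystems in [1,8,15]. Corrêa, Blaum, Marenco, Koch, and Mydlarz [9] use a formulation of the second kind, given by *$S,T$-inequalities*, and introduce the more general *$\mathcal N$-inequalities*. They test $S,T$-cuts on Gaussian clusters in dimensions 2 to 6, in order to learn whether combinatorial inequalities make branch and bound more efficient.

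Some general results bear on this question. Branch and bound builds polynomial trees on random binary programs with a fixed number of constraints [6,11], but the programs considered here have at least $m$ constraints. Cuts can shrink trees exponentially on specially constructed instances [2]. For least trimmed squares, Meng, Gómez, and Mazumder [14] obtain polynomial trees in fixed dimension by tying the binary variables to the cells of a hyperplane arrangement. The classification formulations above lack this property, since they allow a correctly classified point to be declared an outlier. We know of no earlier determination of their tree sizes on random data.

In this work we answer the question asymptotically, for variable branching, fixed $d\ge2$, and a class of smooth distributions that includes Gaussian mixtures in which some hyperplane beats the constant classifiers. With $M\geq\sqrt m$, the big-$M$ formulation needs superpolynomial trees under every branching rule, and the smallest tree has size $m^{\Theta(\log\log m)}$. The $S,T$-inequalities bring this down to a polynomial exactly when the weighted class densities agree on every optimal hyperplane. When this condition fails, no family of valid inequalities of bounded support gives polynomial trees. For example, take two equally likely spherical Gaussians with different means. The $S,T$-inequalities give polynomial trees if the variances are equal, and do not if the variances differ.

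Section 2 states the main theorem and collects some tools. Section 3 proves the lower bounds, and Section 4 constructs the trees for the upper bounds. Section 5 discusses the scope of the result.

## 2 Integer programming formulations and main result

Put $\chi_i=1$ for $i\in B$ and $\chi_i=-1$ for $i\in R$. A *classifier* is a nonzero affine function $F$ on $\mathbb R^d$, taken up to positive scaling. Let
$$\operatorname{Err}(F)=\{i:\chi_iF(\mathbf x_i)\le0\},\qquad k^*=\min_F|\operatorname{Err}(F)|.$$
For $A\subseteq[m]$, let $K(A)$ be the set of classifiers that make no error on $A$. Then $A$ is separable if and only if $K(A)\ne\emptyset$. By Kirchberger's theorem [13], every inseparable set contains an inseparable set of at most $d+2$ points.

The binary variable $o_i$ indicates that $i$ is an outlier (it is $1-z_i$ in [9]), and we minimize $\sum_i o_i$. A *node* is a pair $(A,Z)$ of disjoint index sets, with $o_i=0$ on $A$ and $o_i=1$ on $Z$. The other variables are *free*. We consider three relaxations at a node, each including these fixings and $o\in[0,1]^m$.

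- The *big-$M$ relaxation* [10] has the coefficients of an affine function $F$ as additional variables, and requires
$$\chi_iF(\mathbf x_i)\ge1-(M+1)o_i,\qquad i\in[m].\tag{1}$$
- The *$S,T$-relaxation* [9] requires, for all $S\subseteq B$ and $T\subseteq R$ with $S\cup T$ inseparable,
$$\sum_{i\in S\cup T}o_i\ge1.\tag{2}$$
- The *$w$-sparse relaxation* requires every inequality in at most $w$ free variables that is valid for the integer solutions of the node. For $w\ge d+2$ it implies (2). It also implies all valid $\mathcal N$-inequalities on at most $w$ points.

A *tree* has root $(\emptyset,\emptyset)$ and branches on one free variable at each internal node. A node is *closed* if its relaxation has no solution with $\sum_i o_i\le k^*-1$. This covers pruning by infeasibility, by integrality, and by the rounded bound against an optimal incumbent. A tree is *complete* if all its leaves are closed. We write $\mathrm{BB}^{\rm big}_M$, $\mathrm{BB}^{ST}$, and $\mathrm{BB}^{\rm sp}_w$ for the least number of leaves of a complete tree in the three cases.

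### 2.1 Random instances

The labelled points are drawn independently from a law $\mu$, with density $f_B$ on blue points and $f_R$ on red points, where $\int(f_B+f_R)=1$. Let $L(F)$ be the probability that $F$ errs, and call $F$ *optimal* if it attains $L^*=\min L$. Identifying classifiers with unit vectors in $\mathbb R^{d+1}$, let $\Delta(F)$ be the distance from $F$ to the optimal classifiers. The model is *regular* if, for some $c>0$ and $a\ge1$:

- **(R1)** $f_B$ and $f_R$ are positive and continuously differentiable, and they and their gradients are $O(\exp(-c\|\mathbf x\|))$;
- **(R2)** no constant classifier is optimal;
- **(R3)** $L(F)-L^*\ge c\,\Delta(F)^a$ for all $F$.

Finite mixtures of nondegenerate Gaussians are regular as soon as (R2) holds. Indeed, $L$ is then continuous on the sphere and real analytic away from the constant classifiers. Thus (R3) follows from Łojasiewicz's inequality [5]: on a compact set, the absolute value of an analytic function is at least a constant times a power of the distance to its zero set. If the classes are equally likely, (R2) holds whenever $f_B\ne f_R$, because a measure is determined by its values on halfspaces.

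The model is *balanced* if $f_B=f_R$ on the hyperplane $\{F=0\}$ for every optimal $F$. This holds whenever a hyperplane attains the Bayes risk, as for two Gaussians with different means and a common covariance. It fails for two spherical Gaussians with different variances, since $\{f_B=f_R\}$ is then bounded.

**Theorem 2.1** *Fix $d\ge2$, a regular model, and an integer $w\ge d+2$. With probability tending to $1$ as $m\to\infty$, the following hold.*

(i) *$\mathrm{BB}^{\rm big}_M=m^{\Theta(\log\log m)}$ for every $M\ge\sqrt m$.*

(ii) *If the model is balanced, then $\mathrm{BB}^{ST}\le m^{O(1)}$.*

(iii) *If the model is not balanced, then both $\mathrm{BB}^{ST}$ and $\mathrm{BB}^{\rm sp}_w$ are $m^{\Theta(\log\log m)}$.*

*In (i) and (iii), every complete tree has at least $m^{\frac{d-1}{3}\ln\ln m}$ leaves.*

Implicit constants depend only on $d$, $w$, and the model, and $m$ is assumed large throughout.

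### 2.2 Regions and charts

A *region* $Q$ is a nonempty set of classifiers. Let $\operatorname{In}(Q)$ be the set of points classified correctly by all its members, and $\operatorname{Out}(Q)$ the set misclassified by all its members. The remaining points are *undecided* for $Q$.

A *chart* at an optimal classifier is a system of Cartesian coordinates $(t,y)\in\mathbb R^{d-1}\times\mathbb R$ in which this classifier is $y$. We identify an affine function $\ell(t)$ with its coefficient vector in $\mathbb R^d$ and with the classifier $y-\ell(t)$. Let $Q(\ell,\rho)$ be the closed Euclidean ball with center $\ell$ and radius $\rho$, and put $\omega=\omega(t)=\|(1,t)\|$.

Sets of labelled points defined by a bounded number of polynomial inequalities of bounded degree form a class of finite VC dimension. The relative deviation inequalities [7, Theorem 5.1] show that, with high probability, the number $\#G$ of sample points in every such set $G$ satisfies
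$$|\#G-m\mu(G)|=O\big(\sqrt{m\mu(G)\ln m}+\ln m\big).\tag{3}$$
By (R1), also $\|\mathbf x_i\|\le\ln^2m$ for all $i$ with high probability. We assume these two events, and all further arguments are deterministic. In particular,
$$|\operatorname{Err}(F)|=mL(F)+O(\sqrt{m\ln m}),\qquad k^*=mL^*+O(\sqrt{m\ln m}).\tag{4}$$
A point undecided for $Q(\ell,\rho)$ satisfies $|y-\ell(t)|\le\rho\omega$, an event of probability $O(\rho)$. Hence
$$Q(\ell,\rho)\text{ has }O(\rho m+\ln m)\text{ undecided points.}\tag{5}$$

The *corner cubes* are the $2^{d-1}$ components of $([-2,-1]\cup[1,2])^{d-1}$.

**Lemma 2.2** *Suppose that, for every corner cube $U$ and label $\chi$, the set $A$ contains a point of label $\chi$ with $t\in U$ and $0<\chi(y-\ell_1(t))\le h$. Then $K(A)\subseteq Q(\ell_1,h)$.*

**Proof.** Any set meeting all corner cubes has $[-1,1]^{d-1}$ in its convex hull, because $\langle v,t\rangle\ge\|v\|_1$ on the corner cube with the signs of $v$. So over each $t\in[-1,1]^{d-1}$, the blue hull has a point with $0<y-\ell_1(t)\le h$ and the red hull has a point with $-h\le y-\ell_1(t)<0$.

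A classifier in $K(A)$ is positive at the first point and negative at the second. It therefore has the form $y-\ell(t)$, with $|\ell-\ell_1|\le h$ on $[-1,1]^{d-1}$. This gives $\|\ell-\ell_1\|\le\|\ell-\ell_1\|_1\le h$. ∎

The hypothesis $M\ge\sqrt m$ is automatic if (1) admits every separable set. To see this, select the points classified correctly by $y$. By (3), Lemma 2.2 applies with $\ell_1=0$ and $h=m^{-2/3}$. Thus (1) forces $F=\kappa(y-\ell(t))$ with $\|\ell\|\le h$, and the unit margin at the points of the lemma gives $\kappa=\Omega(1/h)$. A red point with $\|t\|\le1$ and $y\ge1$ then gives $M=\Omega(m^{2/3})$.

## 3 Lower bounds

### 3.1 Counting leaves

We use an adversary argument in the style of asymmetric Prover–Delayer games [4]. Consider a rooted hierarchy of regions of depth $J$. Each region $Q$ of depth less than $J$ has a nonempty, possibly infinite, family of *children* $Q'\subseteq Q$. Let $G(Q)$ be the union of the sets $\operatorname{In}(Q')$ over its children. Suppose that
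$$\big|[m]\setminus(G(Q)\cup\operatorname{Out}(Q'))\big|\le\Lambda\quad\text{for every child }Q'\text{ of }Q.\tag{6}$$
Fix an integer $\lambda\ge1$. A node $(A,Z)$ has *level $j$* if some region $Q$ of depth $j$ satisfies
$$A\subseteq\operatorname{In}(Q),\qquad|Z\setminus\operatorname{Out}(Q)|\le j(\lambda+\Lambda).$$

**Lemma 3.1** *If no node of level $J$ is closed, then every complete tree has at least $\lambda^J$ leaves.*

**Proof.** Passing to a child enlarges both In and Out. So a node of level $j<J$ also has level $j+1$, and no node of any level is closed. We show by downward induction that a tree node of level $j$ has at least $\lambda^{J-j}$ leaves below it. This is clear for $j=J$.

Let $Q$ witness level $j<J$, and follow the branches $o_i=1$ from the node. As long as fewer than $\lambda$ members of $G(Q)$ have been fixed along this path, (6) shows that every child of $Q$ witnesses level $j+1$ for the current node. The current node is then not a leaf. Hence the path branches on at least $\lambda$ members of $G(Q)$.

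For each of the first $\lambda$ such members $i$, the branch $o_i=0$ has level $j+1$, witnessed by a child $Q'$ with $i\in\operatorname{In}(Q')$. These $\lambda$ nodes have disjoint subtrees, which completes the induction. The root has level $0$. ∎

### 3.2 A hierarchy of balls

Work in a chart. Set
$$\alpha=\frac{d-1}{d+1},\qquad\sigma=m^{-1/3},\qquad\rho_j=\sigma\,m^{\alpha^j/12},$$
and let $J$ be the largest integer with $\rho_J\ge\sigma\ln m$. Then $\rho_0=m^{-1/4}$ and
$$J=(1+o(1))\frac{\ln\ln m}{\ln(1/\alpha)}.$$
The root region is $Q(0,\rho_0)$. The children of $Q(\ell,\rho_j)$ are the balls
$$Q(\ell+\tfrac12\rho_jp,\ \rho_{j+1}),\qquad p\in\mathbb S^{d-1}.$$
They lie in their parent, since $\rho_{j+1}/\rho_j\le(\ln m)^{\alpha-1}\le1/2$ for $j<J$. The curvature of the sphere of centers gives the following estimate.

**Lemma 3.2** *This hierarchy satisfies (6) with $\Lambda=O(\sigma m)$.*

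**Proof.** Encode a labelled point by $\nu=-\chi(1,t)/\omega\in\mathbb S^{d-1}$ and $s=-\chi y/\omega$. It is classified correctly by $\ell'$ exactly when $\langle\nu,\ell'\rangle>s$. The change of variables has Jacobian $\omega^{d+1}$, so $(\nu,s)$ has a bounded density by (R1).

Consider $Q=Q(\ell,\rho_j)$ and its child $Q'$ in direction $p$. A point outside $G(Q)$ does not belong to In of the child in direction $\nu$. If it is also outside $\operatorname{Out}(Q')$, then
$$\tfrac12\rho_j-\rho_{j+1}\le s-\langle\nu,\ell\rangle<\tfrac12\rho_j\langle\nu,p\rangle+\rho_{j+1}.$$
Thus $\nu$ lies in the cap $1-\langle\nu,p\rangle<4\rho_{j+1}/\rho_j$. Given $\nu$, the value $s$ lies in an interval of length at most $2\rho_{j+1}$. The probability of this event is
$$O\big(\rho_{j+1}(\rho_{j+1}/\rho_j)^{(d-1)/2}\big)=O(\sigma),$$
by the choice of $\alpha$. Now apply (3). ∎

Take $\lambda=\lceil\sigma m\rceil$. Since $\ln(1/\alpha)<2/(d-1)$, we have $\lambda^J\ge m^{\frac{d-1}3\ln\ln m}$. It remains to show that nodes of level $J$ are not closed.

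Fix such a node, with witness $Q=Q(\ell,\rho)$, where $\rho=\rho_J$. Put $n=\rho m\ge m^{2/3}\ln m$. Then
$$A\subseteq\operatorname{In}(Q),\qquad|Z\setminus\operatorname{Out}(Q)|=O(m^{2/3}\ln\ln m)=o(n).\tag{7}$$
Let $\psi(t)=f_B(t,0)-f_R(t,0)$. By (R1),
$$L(\ell')-L^*=\int\!\!\int_0^{\ell'(t)}(f_B-f_R)\,dy\,dt=\int\psi\,\ell'\,dt+O(\|\ell'\|^2).$$
The linear term vanishes because $0$ is optimal. Since $Q\subseteq Q(0,m^{-1/4})$, (4) gives
$$|\operatorname{Err}(\ell')|\le k^*+o(n)\quad\text{uniformly for }\ell'\in Q.\tag{8}$$

### 3.3 The big-$M$ relaxation

Red points with $\|t\|\le1$ and $0\le y-\ell(t)<\rho$ are misclassified by $\ell$, but not by $\ell+\rho\in Q$. There are $\Omega(n)$ of them, so (8) yields $|\operatorname{Out}(Q)|\le k^*-\Omega(n)$.

Set $o_i=1$ on $Z\cup\operatorname{Out}(Q)$, set $o_i=m^{-1/2}\ln^3m$ on the remaining undecided points, and set $o_i=0$ elsewhere. Take $F=(y-\ell(t))/\rho$. We have $\chi_iF(\mathbf x_i)\ge1$ on $\operatorname{In}(Q)$. Moreover, $|F(\mathbf x_i)|$ is $O(\ln^2m)$ on undecided points and $O(m^{1/3}\ln m)$ on all points. Hence (1) holds for every $M\ge\sqrt m$.

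By (7), this solution respects the fixings and has value $k^*-\Omega(n)$ or less. The node is not closed, and Lemma 3.1 proves the lower bound in Theorem 2.1(i).

### 3.4 Sparse inequalities

Suppose that the model is not balanced, and choose the chart so that $\psi(t_0)\ne0$ for some $t_0$. We start from a random classifier in $Q$ and bias its error probabilities near $t_0$, in a way that no $w$ points can detect.

Let $g$ be uniform in the unit ball $\mathbb B\subset\mathbb R^d$. For $\xi=(\nu,s)$ in $\Xi=\mathbb S^{d-1}\times[-1,1]$, let $H_\xi(g)$ be the indicator of $\langle\nu,g\rangle\le s$.

**Lemma 3.3** *Let $\Psi:\Xi\to\mathbb R$ be continuous, satisfy $\Psi(-\xi)=-\Psi(\xi)$, and vanish for $|s|=1$. For every $\tau>0$ there is $\varepsilon>0$ with the following property. For any $\xi_1,\dots,\xi_w\in\Xi$, some random $g'\in\mathbb B$ satisfies*
$$\mathbb E H_{\xi_i}(g')\le\mathbb E H_{\xi_i}(g)+\varepsilon(\Psi(\xi_i)+\tau),\qquad i=1,\dots,w.$$

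**Proof.** Fix a tuple. Discard its members with $|s|=1$, and keep one member from each class of equal or opposite ones. The remaining functions $H_{\xi_i}$ and the constant $1$ are linearly independent in $L^2(\mathbb B)$, since each $H_{\xi_i}$ jumps across its own hyperplane. So their span contains a function $\varphi$ with
$$\mathbb E\varphi(g)=0,\qquad\mathbb E[\varphi(g)H_{\xi_i}(g)]=\Psi(\xi_i).$$
By the hypotheses on $\Psi$, these equations also hold for the discarded members.

The same bounded function $\varphi$ satisfies the equations up to error $\tau$ on a neighbourhood of the tuple. Since $\Xi^w$ is compact, finitely many functions $\varphi$ serve all tuples. Choose $\varepsilon$ so that $1+\varepsilon\varphi\ge0$ for each of them, and give $g'$ this density with respect to the law of $g$. ∎

Choose $0<r<1$ so that $\psi$ has no zero on $\|t-t_0\|\le r$. A vector $\nu$ with nonzero first coordinate determines $(\chi,t)$ through $\nu=-\chi(1,t)/\omega$. Define
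$$\Psi(\nu,s)=-\chi\,\operatorname{sign}\psi(t_0)\cdot\max\{0,\ r^2-\|t-t_0\|^2-s^2\},$$
and put $\Psi=0$ for the other $\nu$. This function satisfies the hypotheses of Lemma 3.3.

For an undecided point $i$, put
$$\xi_i=-\frac{\chi_i}{\omega(t_i)}\Big((1,t_i),\ \frac{y_i-\ell(t_i)}{\rho}\Big)\in\Xi.$$
Then $H_{\xi_i}(g)$ indicates that $\ell+\rho g$ misclassifies $i$.

The points with $\Psi(\xi_i)\neq0$ lie in a set on which $\|t-t_0\|\le r$ and $y=o(1)$. On this set $f_B-f_R$ has the sign of $\psi(t_0)$ and is bounded away from zero. Apply (3) to the level sets of $|\Psi|$ for each label, and integrate over the levels. This gives
$$\sum_{i\text{ undecided}}\Psi(\xi_i)\le-\Omega(n)+O(\sqrt{m\ln m})=-\Omega(n).$$
By (5), we can fix a constant $\tau>0$ such that the sum of $\Psi(\xi_i)+\tau$ over these points is still at most $-\Omega(n)$. Take $\varepsilon$ from Lemma 3.3.

Let $p_i$ be the probability that $\ell+\rho g$ misclassifies $i$. Set $o_i=1$ on $Z$. Outside $Z$, set
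$$o_i=\begin{cases}\min\{1,\ p_i+\varepsilon(\Psi(\xi_i)+\tau)\}&\text{if }i\text{ is undecided},\\ p_i&\text{otherwise.}\end{cases}$$
Lemma 3.3 shows that $p_i+\varepsilon(\Psi(\xi_i)+\tau)\ge0$ for every undecided $i$, and (7) shows that $o_i=0$ on $A$.

Consider a set $I$ of at most $w$ free variables, and apply Lemma 3.3 to its undecided members. Select $A$ together with the members of $I$ that $\ell+\rho g'$ classifies correctly. This is a random integer solution of the node, in which each $i\in I$ is an outlier with probability at most $o_i$. Discarding further members of $I$ at random makes these probabilities exactly $o_i$. By averaging, $o$ satisfies every valid inequality on $I$.

Thus $o$ belongs to the $w$-sparse relaxation. By (8) we have $\sum_ip_i\le k^*+o(n)$, so (7) gives $\sum_io_i\le k^*-\Omega(n)$. The node is not closed. Since $\mathrm{BB}^{ST}\ge\mathrm{BB}^{\rm sp}_w$, Lemma 3.1 proves both lower bounds in Theorem 2.1(iii).

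## 4 Branching procedures

A node is *trivially closed* if $K(A)=\emptyset$ or $|Z|\ge k^*$. Such a node is closed in all three relaxations. We stop branching whenever $K(A)=\emptyset$, and statements about leaves below concern the other leaves.

The *excess* of a node is
$$e=\min_{F\in K(A)}|Z\cup\operatorname{Err}(F)|-k^*,\qquad\text{and we put}\quad\bar e=e+\ln m.$$
The excess does not decrease along a branch. Since $|\operatorname{Err}(F)|\ge k^*$,
$$e\ge\min_{F\in K(A)}|Z\setminus\operatorname{Err}(F)|.\tag{9}$$
In a given chart, a node has *radius* $\rho\in(0,1]$ if $K(A)\subseteq Q(0,1)\cap Q(\ell_0,\rho)$ for some $\ell_0$. Note that $\|\ell_0\|\le2$ in this case.

### 4.1 Scans

To *scan* a list of points, we go through it in order. We skip members of $Z$ and stop at a member of $A$. At a free point $i$ we branch, stopping on the branch $o_i=0$ and continuing on the branch $o_i=1$.

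A list of length $k$ produces at most $k+1$ leaves. At each leaf, either the scan has stopped at a point of $A$ whose predecessors all lie in $Z$, or it is *exhausted* and the whole list lies in $Z$.

**Lemma 4.1** *Suppose that a node has excess $e$, and that $K(A)$ is covered by $O(1)$ regions, each with at most $e+O(\ln m)$ undecided points. Then the node has a subtree with $m^{O(1)}$ leaves, all trivially closed. This applies in particular if the node has radius $\rho$ and $\rho m=O(\bar e)$.*

**Proof.** For each region $Q$ in turn, scan $\operatorname{Out}(Q)$ and branch fully on all but at most $e$ of its undecided points. This can be done with $m^{O(1)}$ leaves.

At a leaf $(A',Z')$, take $F\in K(A')$ and a region $Q$ containing it. No error of $F$ belongs to $A'$. Therefore the scan of $\operatorname{Out}(Q)$ was exhausted, and at most $e$ errors of $F$ lie outside $Z'$. It follows that
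$$|Z'|\ge|Z\cup\operatorname{Err}(F)|-e\ge k^*.$$

For the last assertion, cover $Q(\ell_0,\rho)$ by balls of radius $\zeta\rho$, with $\zeta$ a small constant, and use (5). ∎

**Lemma 4.2** *There are finitely many charts, depending only on the model, and a tree with $m^{O(1)}$ leaves, such that each leaf is trivially closed or has radius $1$ in one of the charts.*

**Proof.** Choose a chart at each optimal $F$. Let $V_F$ be the open set of classifiers that have the same strict sign as $y$ on
$$\{\|t\|_\infty\le2,\ 1/2\le|y|\le1\}.$$
Finitely many sets $V_F$ cover the compact set of optimal classifiers. In each of their charts, for each corner cube $U$ and label $\chi$, scan the points of label $\chi$ with $t\in U$ and $0<\chi y\le1$.

If no scan of some chart is exhausted, Lemma 2.2 gives radius $1$ in that chart. Otherwise, every classifier in one of the chosen sets $V_F$ classifies $\Omega(m)$ points of $Z$ correctly. Every other classifier has $k^*+\Omega(m)$ errors, by compactness and (4). Thus $e=\Omega(m)$.

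The direction of $(1,\mathbf x)$ has a bounded density, so a spherical cap of classifiers of radius $\zeta$ has $O(\zeta m+\ln m)$ undecided points. Cover the sphere by caps of small constant radius and apply Lemma 4.1. ∎

### 4.2 Reducing the radius

The next procedure either reduces the radius substantially or forces a large excess. Put $\beta=1/(d+1)$.

**Lemma 4.3** *Let a node have radius $\rho$, and put $n=\rho m$. It has a subtree with $(n+\ln m)^{O(1)}$ leaves, each of some radius $\rho'\le\rho$ such that*
$$\rho'm=O\big(n^{1-\beta}\,\bar e^{\,\beta}\big),$$
*where $\bar e$ is evaluated at the leaf.*

**Proof.** It suffices to obtain $\bar e=\Omega(\eta^{d+1}n)$, where $\eta=\rho'/\rho$. By (3) and (9), it is enough to establish the following at each leaf:

> For every remaining classifier $\ell$, there is a set of the kind allowed in (3), of probability $\Omega(\eta^{d+1}\rho)$, that $\ell$ classifies correctly and whose sample points all lie in $Z$.

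All sets used below lie in a fixed compact set, where probability and volume are comparable by (R1).

*The first scan.* Let $K(A)\subseteq Q(\ell_0,\rho)$ and define
$$q=\frac{y-\ell_0(t)}\rho-\|t\|^2.$$
Scan the red points with $\|t\|\le1$ and $|q|\le2$ in decreasing order of $q$.

Every affine function can be written uniquely as
$$\ell(t)=\ell_0(t)+\rho\big(b+2\langle p,t\rangle-\|p\|^2\big).$$
For $\ell\in Q(\ell_0,\rho)$ we have $\|p\|\le1/2$ and $-1\le b\le5/4$. This classifier is correct on a red point exactly when
$$q<b-\|t-p\|^2.$$
If the scan is exhausted, put $\rho'=\rho$. The red set $\{\|t-p\|\le1/2,\ -2\le q\le-3/2\}$ then has the required properties. Otherwise, let the scan stop at a point with values $(t_1,q_1)$, and let $\ell_1$ be the affine function with $(p,b)=(t_1,q_1)$.

*The remaining scans.* For every corner cube $U$ and label $\chi$, scan the points of label $\chi$ with $t\in U$ and $0<\chi(y-\ell_1(t))\le\rho$, in increasing order of this distance. If one of these scans is exhausted, put $\rho'=\rho$. Otherwise let $\rho'$ be the largest stopping distance, and note that Lemma 2.2 gives radius $\rho'$.

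In both cases, for some $U$ and $\chi$, all listed points at distance less than $\rho'$ lie in $Z$. We have made $2^d+1$ scans of length $O(n+\ln m)$, which gives the bound on the number of leaves.

*Classifiers close to $\ell_1$.* If $\|\ell-\ell_1\|\le\rho'/(4\sqrt d)$, then $|\ell-\ell_1|\le\rho'/2$ on $U$. We use the set of label $\chi$ given by
$$t\in U,\qquad\rho'/2<\chi(y-\ell_1(t))<\rho'.$$
Its probability is $\Omega(\eta\rho)$, which suffices.

*Classifiers far from $\ell_1$.* Let $\ell$ be any other remaining classifier, with parameters $(p,b)$. It is correct on the point where the first scan stopped, so $D=b-q_1$ satisfies $\|t_1-p\|^2<D<4$. Hence $\|\ell-\ell_1\|=O(\rho\sqrt D)$, and therefore $D=\Omega(\eta^2)$.

Consider the red set
$$\|t-p\|\le\sqrt D/4,\qquad q_1<q<q_1+D/2.$$
It is classified correctly by $\ell$. Its sample points belong to the first list and precede the stopping point, so they lie in $Z$. Its probability is $\Omega(\rho D^{(d+1)/2})=\Omega(\eta^{d+1}\rho)$. ∎

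Call one application of Lemma 4.3 a *round*. Start at a node of radius $1$, and let $n_j$ be $m$ times the radius after $j$ rounds. If $\bar e$ is evaluated after $k$ rounds, monotonicity of the excess gives $n_{j+1}/\bar e\le C(n_j/\bar e)^{1-\beta}$ for $j<k$, with a constant $C\ge1$. Consequently,
$$n_k/\bar e\le C^{1/\beta}\,(m/\bar e)^{(1-\beta)^k}.\tag{10}$$

After $k=O(\log\log m)$ rounds we have $n_k=O(\bar e)$, and Lemma 4.1 applies. Together with Lemma 4.2, this gives a tree with $m^{O(\log\log m)}$ leaves, all trivially closed. Parts (i) and (iii) of Theorem 2.1 are now proved.

### 4.3 $S,T$-Inequalities

In a balanced model, the $S,T$-inequalities close a node at a much smaller excess. The reason is that almost all undecided points can be matched into conflicting red–blue pairs.

**Lemma 4.4** *Suppose that the model is balanced, and let $\gamma=\min\{1/(2a),1/(4d+2)\}$. Consider a node of radius $\rho$, with $n=\rho m$ and $N=n/\ln m\ge1$. If it is not closed in the $S,T$-relaxation, then*
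$$\bar e=O\big(n(\rho^\gamma+N^{-\gamma})\big).$$

**Proof.** Let $K(A)\subseteq Q=Q(\ell_0,\rho)$, and let $o$ be a feasible point with $\sum_io_i<k^*$. For $i\in\operatorname{Out}(Q)$ the set $A\cup\{i\}$ is inseparable, so $o_i=1$. Hence $|\operatorname{Out}(Q)|<k^*$. By (4) and (5), $L(\ell_0)-L^*=O(\rho+\sqrt{\ln m/m})$. Then (R3) gives
$$\Delta:=\Delta(\ell_0)=O(\rho^\gamma+N^{-\gamma}).$$
Put $\theta=N^{-1/(4d+2)}$ and $\delta=(\rho+\Delta+\theta)n$. Since $\ln m\le\theta n$, it suffices to prove that $e=O(\delta)$.

*The matching.* Write $u=y-\ell_0(t)$. Partition $\mathbb R^{d-1}$ into cubes $W$ of diameter $\theta$, and define the cells
$$C_{W,j}=\{t\in W,\ j\theta\rho\le u<(j+1)\theta\rho\},\qquad j\in\mathbb Z.$$
Consider the indices $(W,j)$ for which $C_{W,j}\cup C_{W,j-2}$ meets $\{\omega\le1/\theta,\ |u|\le\rho\omega\}$. There are $O(\theta^{-2d})$ such indices, and their cells lie in $\{|u|\le5\rho\omega\}$. For each of them, match as many red points of $C_{W,j}$ as possible to blue points of $C_{W,j-2}$. The resulting pairs are disjoint.

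On $\{|u|\le5\rho\omega\}$ we have
$$|f_R(t,y)-f_B(t,y-2\theta\rho)|=O\big((\rho+\Delta)\,\omega\exp(-c\|t\|)\big).\tag{11}$$
Indeed, if $\Delta$ is below a small constant, there is an optimal $\ell^*$ with $\|\ell^*-\ell_0\|=O(\Delta)$. The two densities agree on its graph, and the gradient bound in (R1) gives (11). For larger $\Delta$, the bound on the densities suffices.

Integrate (11) and apply (3) to each cell. The number of points left unmatched in these groups is
$$O\big((\rho+\Delta)n+\theta^{-2d}nN^{-1/2}\big)=O(\delta).$$
By (R1) and (3), only $O(\theta n)$ undecided points have $\omega>1/\theta$. Thus all but $O(\delta)$ undecided points are matched.

*The pairs conflict.* Let a red point $(t,y)$ be matched to a blue point $(t',y')$, and let $\ell\in Q$. Their values of $u$ differ by an amount in $(\theta\rho,3\theta\rho)$, while $\ell-\ell_0$ varies by at most $\theta\rho$ on $W$. Therefore
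$$0<(y-\ell(t))-(y'-\ell(t'))<4\theta\rho.\tag{12}$$
So $\ell$ misclassifies at least one point of the pair. The pair together with $A$ is thus inseparable, and (2) gives $o_i+o_j\ge1$ for every pair $\{i,j\}$.

If $\ell$ misclassifies both points, then (12) gives $0\le y-\ell(t)<4\theta\rho$. For each $\ell$, this happens for $O(\theta n)$ pairs.

*The bound.* We use the usual threshold rounding for covering programs. By Kirchberger's theorem and (2), the set $\{i:o_i<1/(d+2)\}$ is separable. It contains $A$, so some $\ell\in K(A)$ satisfies $o_i\ge1/(d+2)$ on $\operatorname{Err}(\ell)$.

Define $v_i=1$ on $\operatorname{Err}(\ell)$, $v_i=1/(d+2)$ on $Z\setminus\operatorname{Err}(\ell)$, and $v_i=0$ elsewhere. Every point of $\operatorname{In}(Q)\cup\operatorname{Out}(Q)$ satisfies $o_i\ge v_i$.

Now consider a pair with $i\in\operatorname{Err}(\ell)$ and $j\notin\operatorname{Err}(\ell)$. If $j\notin Z$, then $o_i+o_j\ge1=v_i+v_j$. If $j\in Z$, then $o_i+o_j\ge1/(d+2)+1=v_i+v_j$.

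The only points not yet accounted for are the unmatched undecided points and those in pairs with two errors. There are $O(\delta)$ of them. Summing, and using $|\operatorname{Err}(\ell)|\ge k^*$, we obtain
$$k^*>\sum_io_i\ge|\operatorname{Err}(\ell)|+\frac{|Z\setminus\operatorname{Err}(\ell)|}{d+2}-O(\delta)\ge k^*+\frac e{d+2}-O(\delta).$$
Hence $e=O(\delta)$. ∎

**Proof of Theorem 2.1(ii).** Apply Lemma 4.2, and stop at closed nodes from then on. Perform a constant number $k$ of rounds, with $k$ so large that $1/(1-(1-\beta)^k)\le1+\gamma/2$. By (10), every remaining leaf satisfies
$$\bar e=\Omega(n\rho^{\gamma/2}).\tag{13}$$

Suppose first that $\rho\ge m^{-1/3}$. Then $1/N\le\rho$, so Lemma 4.4 gives $\bar e=O(n\rho^\gamma)$. Comparing with (13), we get $\rho=\Omega(1)$ and $n=O(\bar e)$. Lemma 4.1 completes the tree below this leaf.

Suppose now that $\rho<m^{-1/3}$. Then $\rho\le N^{-1/3}$ at this node and after all further rounds. By Lemma 4.4, each such node that is not closed and has $N\ge1$ satisfies
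$$\bar e=O(N^{1-\gamma/3}\ln m).$$
Lemma 4.3 now shows that a round ending in a node that is not closed replaces $N$ by $N'=O(N^{1-\beta\gamma/3})$. Thus $N'\le N^{1-\beta\gamma/4}$ whenever $N$ exceeds a suitable constant $N_0$.

Continue until $N\le N_0$, which takes $O(\log\log m)$ rounds. After $j$ of these rounds we have $N\le m^{(1-\beta\gamma/4)^j}$, and the next round has $(N\ln m)^{O(1)}$ leaves. The exponents form a convergent geometric series, so the total number of leaves is
$$m^{O(1)}(\ln m)^{O(\log\log m)}=m^{O(1)}.$$
At each remaining leaf we have $n\le N_0\ln m=O(\bar e)$, and Lemma 4.1 completes the tree. ∎

## 5 Concluding remarks

For regular random models in fixed dimension $d\ge2$, we have characterized when the $S,T$-inequalities give polynomial trees under variable branching. In a balanced model they give a superpolynomial saving over the big-$M$ formulation with $M\ge\sqrt m$. In any other regular model, all valid inequalities of bounded support together still leave the tree size at $m^{\Theta(\log\log m)}$.

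The result is asymptotic, and it does not predict running times at the sample sizes used in [9]. The upper bounds assert that small trees exist. Our construction uses the optimal hyperplanes of the model, and it may branch on variables that are integral in the current relaxed solution. The lower bounds do not cover general disjunctions, arbitrary dense cuts, or constraints that remove feasible solutions.

Two questions remain open. One is whether a standard rule, such as strong branching, attains polynomial size in balanced models. The other is the best constant in the exponent $\Theta(\log\log m)$.
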